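\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\un}[1]{\underline{#1}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{On the Stability of PI-control in Capacity-Limited Networks:
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Agner and Rantzer on stable first-order
agents that compete for a limited resource under a constant disturbance. The
theorem says that decentralized proportional-integral control with
anti-windup, tuned by a local rule, yields a unique and globally
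asymptotically stable equilibrium. We give a short proof based on the smallest
box that contains a piece of a trajectory. One inequality at two corners of
this box gives boundedness of solutions together with existence, uniqueness,
attractivity and stability of the equilibrium. No Lyapunov function,
fixed-point theorem or nonsmooth calculus is used. The interconnection only has
to be continuous and competitive, with some output rising whenever the inputs
are raised. We also give short proofs of the accompanying optimality theorems
under their original hypothesis on the interconnection, and recover stability
of the suitably tuned rank-1 coordinating controller for disturbances that can
be rejected.
\end{abstract}

\section{Introduction}
In this paper we study networks in which many agents draw on one resource of
limited capacity, so that an agent who asks for more leaves less for the
others. District heating is a typical case: opening the valve in one building
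lowers the flow to the rest. Agner and Rantzer \cite{AR} proved that such a
network can be controlled without communication and without a model of the
interconnection. Their main result \cite[Theorem 1]{AR} is that locally tuned
proportional-integral (PI) controllers with anti-windup globally asymptotically
stabilize a unique equilibrium.

Two features make this nontrivial. The equilibrium may lie in the saturated
region and is not known explicitly. Moreover, the interconnection is only
assumed continuous, so there is no Jacobian to examine and uniqueness of
solutions cannot be taken for granted.

The proofs that we know of first produce an equilibrium and then build a
Lyapunov function around it. For linear M-matrix interconnections,
\cite{linear} uses Banach's fixed-point theorem and a Lyapunov function of
Lur'e type. For nonlinear interconnections, \cite{AR} uses three ingredients:
Brouwer's fixed-point theorem, a lemma on signed and weighted increments of the
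interconnection between arbitrary pairs of inputs, and a nonsmooth weighted
$l_1$ Lyapunov function whose derivative is examined by sign patterns.

Our contribution is a proof that needs none of these ingredients. We keep the
coordinates of \cite{AR,linear} and observe that the tuning rule makes the
closed loop cooperative in them. We then enclose a piece of a trajectory in the
smallest possible box. When the trajectory arrives at a face of this box, it is
not moving inward, and cooperativity carries this information to the top and
bottom corners. A short static lemma about such corners does the rest. The
equilibrium is not needed in advance, since it appears as the limit of any
trajectory. The whole argument consists of Section~\ref{sec:order} and the
first proof in Section~\ref{sec:stability}. It proves somewhat more than
\cite[Theorem 1]{AR}: the weight vector assumed there is unnecessary, and the
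competition and tuning inequalities need not be strict. For completeness we
also prove the other three theorems of \cite{AR}, under the hypotheses given in
Section~\ref{sec:results}.

The ideas behind the argument come from the theory of monotone systems.
Cooperativity is Kamke's condition \cite{kamke,smith}. The closest general
result is due to Jiang \cite{jiang} (see also \cite{dancer}), who showed that a
smooth cooperative system with bounded forward orbits and a unique equilibrium
is globally asymptotically stable. Examining a differential equation at the
upper and lower limits of a solution is known as the fluctuation method
\cite{fluctuation}. Monotonicity has also been used for other flow networks
with capacity limits, through $l_1$-contraction \cite{como}. We invoke none of
these results. Beyond elementary calculus, the proof of the main theorem uses
only the existence and continuation of solutions of differential equations.

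Section~\ref{sec:problem} describes the plant, and Section~\ref{sec:results}
states the controllers and the theorems. Section~\ref{sec:example} gives an
interconnection that is covered here but not in \cite{AR}. The proofs are in
Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
Inequalities between vectors, strict or not, hold in every component. The
operations $\sup$, $\inf$, $\limsup$ and $\liminf$ also act componentwise, and
$v\vee v'$ and $v\wedge v'$ are the componentwise maximum and minimum. A
\emph{box} is a set $[\un y,\ov y]=\{y:\un y\le y\le\ov y\}$ with
$\un y\le\ov y$. Fix a box $\mathcal S=[\un l,\ov l]\subset\R^n$ and put
\[
\sat(u)=\un l\vee(u\wedge\ov l),\qquad \dz(u)=u-\sat(u).
\]
The components $\sat_i(u)$ and $\dz_i(u)$ are nondecreasing functions of $u_i$
alone. The vector of ones is $\ones$.

\section{Problem Formulation}\label{sec:problem}
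We recall the plant of \cite{AR} and then specify what is to be proved about it.

\subsection{Plant Description}
Agent $i\in\{1,\dots,n\}$ has a scalar tracking error $x_i$ that obeys
\begin{equation}\label{eq:plant}
\dot x_i=-a_ix_i+b_i(\sat(u))+w_i,
\end{equation}
where $a_i>0$, the disturbance $w\in\R^n$ is constant, and
$b:\mathcal S\to\R^n$ is the interconnection. We abbreviate $h(v)=b(v)+w$. For
stability we require the following.

\begin{assumption}\label{ass:weak}
The map $b$ is continuous, and for all $\un v\le\ov v$ in $\mathcal S$ with
$\un v\ne\ov v$,
\begin{enumerate}[(i)]
\item $b_i(\ov v)\le b_i(\un v)$ for every $i$ with $\ov v_i=\un v_i$;
\item $b_i(\ov v)>b_i(\un v)$ for at least one $i$.
\end{enumerate}
\end{assumption}

These are conditions of M-function type in the sense of Rheinboldt
\cite{rheinboldt}. For optimality we use the hypothesis of
\cite[Assumption 1]{AR}.

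\begin{assumption}\label{ass:original}
The map $b$ is continuous, and there is a vector $\eta>0$ such that for all
$\un v\le\ov v$ in $\mathcal S$ with $\un v\ne\ov v$,
\begin{enumerate}[(i)]
\item $b_i(\ov v)<b_i(\un v)$ for every $i$ with $\ov v_i=\un v_i$;
\item $\eta^\top b(\ov v)>\eta^\top b(\un v)$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:implies}
Assumption~\ref{ass:original} implies Assumption~\ref{ass:weak}, because a
positively weighted sum can only increase if one of its terms does.
\end{remark}

\subsection{Problem Description}
A large disturbance makes $x=0$ unattainable in steady state. The questions are
then whether the closed loop settles, and how its equilibrium compares with the
other \emph{plant equilibria}, i.e., the pairs $(x^\dagger,u^\dagger)$ at which
the right-hand side of \eqref{eq:plant} vanishes.

The closed loops below have continuous right-hand sides. By Peano's theorem a
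$C^1$ solution starts from every point, and a maximal solution that stays
bounded is defined for all $t\ge0$. We do not assume that solutions are unique.
An equilibrium is \emph{stable} if all solutions starting sufficiently close to
it remain in any prescribed neighborhood of it. It is \emph{globally
asymptotically stable} if, in addition, every maximal solution is defined for
all $t\ge0$ and converges to it.

\section{Controllers and Main Results}\label{sec:results}
Both controllers have integrator states $z_i$ and apply
\begin{equation}\label{eq:pi}
u_i=-p_ix_i-r_iz_i,\qquad p_i,r_i>0.
\end{equation}
They differ in the anti-windup term. The gains $p_i,r_i,k_i,\kappa$ are called
$k_i^{\mathrm P},k_i^{\mathrm I},k_i^{\mathrm A},k^{\mathrm C}$ in \cite{AR},
and the theorems are numbered as they are there.

\subsection{Decentralized Control}
The decentralized controller integrates
\begin{equation}\label{eq:dec}
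\dot z_i=x_i+k_i\dz_i(u),\qquad k_i>0.
\end{equation}

\begin{assumption}\label{ass:tuning}
For every $i$, $r_i\le a_ip_i$ and $p_ik_i\le1$.
\end{assumption}

\begin{theorem}[Global asymptotic stability]\label{thm:main}
Under Assumptions~\ref{ass:weak} and~\ref{ass:tuning}, for every $w\in\R^n$ the
closed loop \eqref{eq:plant}, \eqref{eq:pi}, \eqref{eq:dec} has exactly one
equilibrium, and this equilibrium is globally asymptotically stable.
\end{theorem}

The proof is in Section~\ref{sec:stability}. In \cite{AR} the same conclusion
is drawn from Assumption~\ref{ass:original} and the strict form of
Assumption~\ref{ass:tuning}, so by Remark~\ref{rem:implies} that result is
contained in Theorem~\ref{thm:main}. The next theorem, proved in
Section~\ref{sec:optimality}, identifies the equilibrium.

\begin{theorem}[Equilibrium optimality]\label{thm:l1}
Let Assumption~\ref{ass:original} hold, and let $(x^0,u^0)$ be the state and
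input at an equilibrium of \eqref{eq:plant}, \eqref{eq:pi}, \eqref{eq:dec}.
Every plant equilibrium with $\sat(u^\dagger)\ne\sat(u^0)$ satisfies
$\sum_i\eta_ia_i|x_i^\dagger|>\sum_i\eta_ia_i|x_i^0|$.
\end{theorem}

\subsection{Coordinating Control}
The coordinating controller of \cite{AR,coord} integrates
\begin{equation}\label{eq:coord}
\dot z_i=x_i+\kappa\ones^\top\dz(u),\qquad\kappa>0.
\end{equation}

\begin{theorem}[Equilibrium optimality]\label{thm:linf}
Let Assumption~\ref{ass:original} hold, and let $(x^0,u^0)$ be the state and
input at an equilibrium of \eqref{eq:plant}, \eqref{eq:pi}, \eqref{eq:coord}.
Every plant equilibrium with $\sat(u^\dagger)\ne\sat(u^0)$ satisfies
$\|x^\dagger\|_\infty>\|x^0\|_\infty$.
\end{theorem}

\begin{theorem}[Global asymptotic stability]\label{thm:coord}
Let Assumption~\ref{ass:weak} hold. Suppose that $a_ip_i=(1+\alpha)r_i$ for all
$i$ and a common $\alpha>0$, that $\kappa\sum_ip_i\le2$, and that
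$b(\un l)+w<0<b(\ov l)+w$. Then \eqref{eq:plant}, \eqref{eq:pi},
\eqref{eq:coord} has exactly one equilibrium, and this equilibrium is globally
asymptotically stable.
\end{theorem}

These are proved in Sections~\ref{sec:optimality} and~\ref{sec:stability},
respectively.

\section{Example - An Interconnection Without Weights}\label{sec:example}
Assumption~\ref{ass:weak} refers only to order, so it survives if each output
$b_i$ is passed through a continuous, strictly increasing function. In district
heating, such a function could describe a nonlinear relation between flow and
delivered heat. Assumption~\ref{ass:original} does not have this invariance.
On $\mathcal S=[-1,1]^2$, take
\[
b(v)=\bigl((2v_1-v_2)^3,\ (2v_2-v_1)^3\bigr).
\]
Each output decreases in the other agent's input. The two expressions being
cubed add up to $v_1+v_2$, so one of them rises whenever the inputs are raised.
Thus Assumption~\ref{ass:weak} holds. At $v=(1/4,1/2)$, however,
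$\partial b/\partial v_1=(0,-27/16)$, so no $\eta>0$ satisfies
Assumption~\ref{ass:original}(ii).

\section{Main Proofs}\label{sec:proofs}
We first record the order properties of the decentralized closed loop. The
stability theorems come next, and the optimality theorems last.

\subsection{Order Properties of the Closed Loop}\label{sec:order}
Let Assumptions~\ref{ass:weak} and~\ref{ass:tuning} hold. As in
\cite{AR,linear}, we make the invertible linear change of state to
$y=(\zeta,u)\in\R^{2n}$, where $\zeta_i=-r_iz_i=u_i+p_ix_i$. Put
$c_i=r_i/p_i$, $d_i=a_i-c_i$ and
\[
g_i(u)=\sat_i(u)+(1-p_ik_i)\dz_i(u),\qquad
F_i(u)=h_i(\sat(u))+a_ik_i\dz_i(u).
\]
By Assumption~\ref{ass:tuning}, $d_i\ge0$ and $g_i$ is a nondecreasing function
of $u_i$ alone. Equations \eqref{eq:dec} and \eqref{eq:plant} read
$p_i\dot z_i=\zeta_i-g_i(u)$ and $\dot x_i=F_i(u)-a_i\dot z_i$. Hence the
closed loop is
\begin{equation}\label{eq:f}
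\dot\zeta_i=c_i\bigl(g_i(u)-\zeta_i\bigr),\qquad
\dot u_i=d_i\bigl(\zeta_i-g_i(u)\bigr)-p_iF_i(u),
\end{equation}
which we write as $\dot y=f(y)$. The first right-hand side is nondecreasing in
$u_i$. The second is nondecreasing in $\zeta_i$ and, by
Assumption~\ref{ass:weak}(i), in the inputs of the other agents. Thus $f$ is
\emph{cooperative}:
\begin{equation}\label{eq:K}
y\le y'\ \text{ and }\ y_j=y'_j\quad\Longrightarrow\quad f_j(y)\le f_j(y').
\end{equation}
For $\eps\ge0$, call a box $[\un y,\ov y]$ an \emph{$\eps$-box} if
$f(\ov y)\ge-\eps\ones$ and $f(\un y)\le\eps\ones$.

\begin{lemma}\label{lem:box}
For each $\eps\ge0$, all $\eps$-boxes lie in one bounded set. Every $0$-box is
a single point, and hence an equilibrium.
\end{lemma}

\begin{proof}
Let $(\un\zeta,\un u)\le(\ov\zeta,\ov u)$ be the corners of an $\eps$-box. The
first expression in \eqref{eq:f} bounds $\zeta_i-g_i(u)$ at each corner, and
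inserting this bound in the second gives
\begin{equation}\label{eq:corners}
\begin{aligned}
\ov\zeta_i&\le g_i(\ov u)+\eps/c_i, &\qquad F_i(\ov u)&\le a_i\eps/r_i,\\
\un\zeta_i&\ge g_i(\un u)-\eps/c_i, & F_i(\un u)&\ge-a_i\eps/r_i.
\end{aligned}
\end{equation}
Since $h$ is bounded on $\mathcal S$, the first line bounds $\dz(\ov u)$ from
above, hence $\ov u$, and hence $\ov\zeta$. In the same way the second line
bounds $\un u$ and $\un\zeta$ from below.

If $\eps=0$, then $F(\ov u)\le F(\un u)$, so for every $i$
\[
b_i(\sat(\ov u))-b_i(\sat(\un u))
\le-a_ik_i\bigl(\dz_i(\ov u)-\dz_i(\un u)\bigr)\le0 .
\]
Assumption~\ref{ass:weak}(ii) forces $\sat(\ov u)=\sat(\un u)$. The left-hand
side then vanishes, so $\dz(\ov u)=\dz(\un u)$ as well. Thus $\ov u=\un u$, and
$\ov\zeta\le g(\ov u)=g(\un u)\le\un\zeta$.
\end{proof}

\subsection{Stability Proofs}\label{sec:stability}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
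Let $y$ be a maximal solution of \eqref{eq:f}, and let $\un y(s,t)$ and
$\ov y(s,t)$ be its infimum and supremum over an interval $[s,t]$ in its
domain. Fix $j$, and let $\tau\in[s,t]$ be a time at which $y_j$ is largest.
Either $\tau=s$ or $\dot y_j(\tau)\ge0$, and \eqref{eq:K} gives
$f_j(\ov y(s,t))\ge f_j(y(\tau))=\dot y_j(\tau)$. Together with the same
argument at a minimum, this shows that
\begin{equation}\label{eq:key}
f_j\bigl(\ov y(s,t)\bigr)\ge-|\dot y_j(s)|,\qquad
f_j\bigl(\un y(s,t)\bigr)\le|\dot y_j(s)|.
\end{equation}

\emph{Boundedness.} By \eqref{eq:key}, $[\un y(0,t),\ov y(0,t)]$ is an
$\eps$-box with $\eps=\|f(y(0))\|_\infty$, whatever $t$ is. By
Lemma~\ref{lem:box}, $y$ is bounded and therefore defined for all $t\ge0$.
Since $f$ is continuous, \eqref{eq:key} also holds for $t=\infty$.

\emph{Convergence and existence.} As $y_j$ is bounded, the mean value theorem
gives a sequence of times $s\to\infty$ along which $\dot y_j(s)\to0$. Pass to
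the limit along this sequence in \eqref{eq:key}, with $t=\infty$, for each $j$
separately. This shows that $[\liminf y,\limsup y]$ is a $0$-box. By
Lemma~\ref{lem:box}, $y$ converges to an equilibrium $y^0$.

\emph{Uniqueness.} Let $y^1$ be any equilibrium. Each coordinate of
$y^0\vee y^1$ and of $y^0\wedge y^1$ agrees with that of $y^0$ or $y^1$, so
\eqref{eq:K} makes $[y^0\wedge y^1,y^0\vee y^1]$ a $0$-box. Hence $y^1=y^0$.

\emph{Stability.} Take any sequence of solutions whose initial points tend to
$y^0$. Their boxes $[\un y(0,\infty),\ov y(0,\infty)]$ are $\eps$-boxes with
$\eps=\|f(y(0))\|_\infty\to0$. By Lemma~\ref{lem:box} the pairs of corners form
a bounded sequence. Every limit point of this sequence defines a $0$-box, which
must be $\{y^0\}$. So both corners tend to $y^0$, that is,
$\sup_{t\ge0}\|y(t)-y^0\|_\infty\to0$ along the sequence.
\end{proof}

For the coordinating controller we need one more fact. Its proof, in the
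Appendix, follows the energy computation of \cite[Lemma 4]{AR}, and we claim no
novelty for it.

\begin{lemma}\label{lem:dz}
Under the hypotheses of Theorem~\ref{thm:coord}, every solution of the
coordinating closed loop is bounded and satisfies $\dz(u(t))\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
Let $f$ be the decentralized vector field with $k_i=1/p_i$. By
Theorem~\ref{thm:main} it has a unique zero $y^0=(\zeta^0,u^0)$, and
$F(u^0)=0$ by \eqref{eq:f}. If $u_i^0\ge\ov l_i$, then
Assumption~\ref{ass:weak}(i) would give $F_i(u^0)\ge h_i(\ov l)>0$. The case
$u_i^0\le\un l_i$ is excluded likewise, so $\un l<u^0<\ov l$. The two closed
loops therefore coincide near $y^0$, and $y^0$ is a stable equilibrium of both.

The two vector fields differ by a linear function of $\dz(u)$. By
Lemma~\ref{lem:dz}, any solution of the coordinating loop is thus bounded and
satisfies $\dot y=f(y)+\rho(t)$ with $\rho(t)\to0$. The derivation of
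\eqref{eq:key} now has $f_j(y(\tau))=\dot y_j(\tau)-\rho_j(\tau)$, so
\eqref{eq:key} holds with $|\dot y_j(s)|+\sup_{\tau\ge s}|\rho_j(\tau)|$ in
place of $|\dot y_j(s)|$. The added term vanishes as $s\to\infty$. Hence
$[\liminf y,\limsup y]$ is again a $0$-box for $f$, and $y(t)\to y^0$. In
particular there is no other equilibrium.
\end{proof}

\subsection{Optimality Proofs}\label{sec:optimality}
In both proofs we write $v=\sat(u^\dagger)$ and $v^0=\sat(u^0)$, so that
$v\ne v^0$, $a_ix_i^\dagger=h_i(v)$ and $a_ix_i^0=h_i(v^0)$. We compare both
inputs with $M=v\vee v^0$ and $m=v\wedge v^0$, a device familiar from
\cite{CT}.

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
We claim that for every $i$
\begin{equation}\label{eq:claim}
|h_i(v)|-|h_i(v^0)|\ge h_i(M)-h_i(m).
\end{equation}
Suppose that $v_i>v_i^0$. Then $v_i^0<\ov l_i$, so
$h_i(v^0)=-a_ik_i\dz_i(u^0)\ge0$. Assumption~\ref{ass:original}(i) gives
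$h_i(v)\ge h_i(M)$ and $h_i(v^0)\le h_i(m)$, and \eqref{eq:claim} follows. If
$v_i<v_i^0$, it follows in the same way from $h_i(v^0)\le0$,
$h_i(v)\le h_i(m)$ and $h_i(v^0)\ge h_i(M)$. If $v_i=v_i^0$, it holds because
both $h_i(v)$ and $h_i(v^0)$ lie in $[h_i(M),h_i(m)]$. Now multiply
\eqref{eq:claim} by $\eta_i$ and sum over $i$. The right-hand side becomes
$\eta^\top(b(M)-b(m))$, which is positive by
Assumption~\ref{ass:original}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linf}]
By \eqref{eq:coord}, $x^0=\theta\ones$ with
$\theta=-\kappa\ones^\top\dz(u^0)$. Suppose that
$\|x^\dagger\|_\infty\le|\theta|$. If $\theta\ge0$, then $b(v)\le b(v^0)$, and
Assumption~\ref{ass:original}(i) gives $b(M)\le b(v)\vee b(v^0)=b(v^0)$. By
(ii), $M=v^0$, that is, $v\le v^0$. An equality $v_i=v_i^0$ would give
$b_i(v^0)<b_i(v)$ by (i), so in fact $v<v^0$. Symmetrically, $\theta\le0$
implies $v>v^0$. This rules out $\theta=0$. If $\theta>0$, then
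$v_i^0=\un l_i$ for some $i$, which contradicts $v<v^0$. If $\theta<0$, then
$v_i^0=\ov l_i$ for some $i$, which contradicts $v>v^0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the main stability theorem of \cite{AR} follows from order
alone. The tuning rule and the competition between agents make the closed loop
cooperative, the anti-windup term keeps the box around a trajectory bounded,
and Assumption~\ref{ass:weak}(ii) collapses the limiting box to a point. The
weight $\eta$ matters for the cost that the equilibrium minimizes, but not for
its stability.

The argument gives no rate of convergence. It also does not settle the question
raised in \cite{AR} of whether saturated equilibria of the coordinating
controller are stable, since that closed loop is in general not cooperative in
the coordinates used here.

\section*{Appendix: Remaining Proof}
The following is used only for Theorem~\ref{thm:coord}.

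\begin{proof}[Proof of Lemma~\ref{lem:dz}]
With $\sigma=\ones^\top\dz(u)$, the coordinating closed loop is
\[
\dot\zeta_i=c_i(u_i-\zeta_i)-r_i\kappa\sigma,\qquad
\dot u_i=\alpha c_i(\zeta_i-u_i)-p_ih_i(\sat(u))-r_i\kappa\sigma .
\]
As in \cite{AR}, take the $C^1$ and radially unbounded function
\[
W=\sum_i\frac{\alpha\dz_i(\zeta)^2+\dz_i(u)^2}{2r_i}.
\]
Writing $\delta=\dz(u)-\dz(\zeta)$ and $\mu=\ones^\top\delta$, we get
\[
\dot W=-\alpha\sum_i\frac{\delta_i(u_i-\zeta_i)}{p_i}
-\alpha\kappa\sigma(\sigma-\mu)-\kappa\sigma^2
-\sum_i\frac{\dz_i(u)\,h_i(\sat(u))}{c_i}.
\]
Since $\dz_i$ is nondecreasing and $1$-Lipschitz,
$\delta_i(u_i-\zeta_i)\ge\delta_i^2$. The Cauchy--Schwarz inequality gives
$\sum_i\delta_i^2/p_i\ge\mu^2/\sum_ip_i\ge\kappa\mu^2/2$. The first two terms
therefore sum to at most $-\alpha\kappa(\mu^2/2-\sigma\mu+\sigma^2)\le0$.

By Assumption~\ref{ass:weak}(i), $\dz_i(u)>0$ implies
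$h_i(\sat(u))\ge h_i(\ov l)>0$, and $\dz_i(u)<0$ implies
$h_i(\sat(u))\le h_i(\un l)<0$. Hence $\dot W\le-\gamma\|\dz(u)\|_1$ for a
constant $\gamma>0$. It follows that the solution is bounded, and so is its
derivative. The function $t\mapsto\|\dz(u(t))\|_1$ is then Lipschitz and
integrable on $[0,\infty)$, and such a function tends to zero (Barbalat's
lemma).
\end{proof}

\end{document}
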